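# A Short Proof of the Greedy Guarantee for Active Learning of Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Zhang, Hoang, Low, and Kankanhalli (2016): greedy selection of $N$ target and auxiliary measurements of a *multi-output Gaussian process* (MOGP) achieves $F(X)\ge(1-1/e)(F(X^*)-N\epsilon)$. We first cancel the inducing measurements from the criterion $F$, which leaves a difference of two joint entropies. Then, we allow a measurement to belong to its own conditioning set, so that one formula gives the gain of both kinds of measurements. The guarantee follows from a single chain of inequalities, with the original constants and weaker hypotheses. A separate argument shows that the variance condition of the theorem is needed only for sets within the sampling budget.

## 1 Introduction

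An environmental quantity that is hard to measure, such as a soil contaminant, is often correlated with quantities that are easier to measure. A survey with a fixed budget must then choose both where to sample and what to sample. Zhang et al. (2016) model the target and auxiliary quantities by a sparse MOGP and make these choices greedily. Their main result (their Theorem 2) states that the greedy choice is near-optimal if further observations can barely reduce the variance of an auxiliary measurement once the unobserved target measurements are given.

Their proof computes the greedy gain separately for each kind of measurement, carrying the inducing measurements of the model through both computations. It then compares conditional mutual informations, deduces a relaxed form of submodularity, and solves an inhomogeneous recurrence.

Most of this work can be avoided. We use entropies of possibly overlapping sets (Section 2) and rewrite the criterion before taking its increments (Section 3). The gain of any measurement is then a difference of two entropies. Conditioning controls the first and the hypothesis controls the second, which yields the guarantee (Section 4). The whole proof consists of observation (1) and Appendices A and B, and it invokes no result on submodular functions. We compare it with the original in Section 5 and credit its ingredients in Section 6.

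## 2 Modeling Target and Auxiliary Measurements with a Sparse MOGP

**Sparse MOGP Model.** Let $V$ be a finite set of tuples, each consisting of a location and a measurement type. Let $T\subseteq V$ be the set of *target* tuples, written $V_t$ by Zhang et al. The other tuples are *auxiliary*. Tuple $a$ has measurement $Y_a=f_a+\varepsilon_a$. The signals $f_a$ and a vector $L$ of inducing measurements are jointly Gaussian. The noises $\varepsilon_a$ are Gaussian, independent of each other and of $(f,L)$, and their smallest variance is $\sigma^2$. Two assumptions of Zhang et al. remain in force throughout:

- **(P1)** $Y_T$ and $Y_{V\setminus T}$ are conditionally independent given $L$.
- **(Noise floor)** $2\pi e\sigma^2\ge1$.

The form of the kernel plays no role. Write $v(a|B)\triangleq\operatorname{Var}(Y_a|Y_B)$. Zhang et al. also assume that observed and unobserved measurements are independent given $L$ (their P2). Under that assumption, $v(a|B)$ is their predictive variance $\Sigma^{\mathrm{PITC}}_{aa|B}$. Our proofs do not use P2.

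**Entropy of Overlapping Sets.** For any $A,B\subseteq V$, disjoint or not, let

$$h(A)\triangleq H(Y_A),\qquad h(A|B)\triangleq h(A\cup B)-h(B)=H(Y_{A\setminus B}|Y_B),$$

where $H$ is differential entropy and $h(\emptyset)=0$. We abbreviate $\{a\}$ to $a$.

If $a\notin B$, then $h(a|B)=\frac12\log(2\pi e\,v(a|B))$. Here $v(a|B)$ is the least mean squared error in predicting $Y_a$ from $Y_B$. It therefore cannot increase with $B$, and it is at least $\sigma^2$ because $\varepsilon_a$ is independent of $(f_a,Y_B)$. So $h(a|B)$ is nonincreasing and nonnegative until $a$ enters $B$, after which it is $0$. That is,

$$h(a|B)\le h(a|A)\qquad\text{for all }A\subseteq B\subseteq V\text{ and all }a\in V.\tag{1}$$

## 3 Active Learning Criterion

The criterion of Zhang et al. (their equation (8)) is

$$F(X)\triangleq H(Y_{X\cap T}|L)-I(L;Y_{T\setminus X}|Y_X)+I(L;Y_T).\tag{2}$$

Tuples are selected from a pool $W\subseteq V$ with a budget $1\le N\le|W|$. This covers both their main setting $W=V$ and their thinned pool $W=V^-$. Let $X^*$ maximize $F$ over the $N$-element subsets of $W$.

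**Cancelling the Inducing Measurements.** The vector $L$ makes (2) cheap to evaluate, but it is not needed for the analysis. By P1 and the chain rule (Appendix A),

$$F(X)=h(T)+h(X)-h(X\cup T).\tag{3}$$

Hence $F(\emptyset)=0$ and, for a tuple $a$ of either kind,

$$F(X\cup a)-F(X)=h(a|X)-h(a|X\cup T)\ge0,\tag{4}$$

where the inequality is (1).

## 4 Greedy Algorithm

Start from $X^0\triangleq\emptyset$. For $k=0,\dots,N-1$, form $X^{k+1}$ by adding to $X^k$ a tuple of $W\setminus X^k$ with the largest gain (4), breaking ties arbitrarily. The second entropy in (4) vanishes for a target tuple, so this is exactly the two-case selection rule (9) of Zhang et al.

**Performance Guarantee.** Given $\epsilon_1\ge0$, their variance condition (10) on a set $X$ reads

$$v\big(a\,\big|\,\widetilde X\cup(T\setminus X)\big)-v(a|X\cup T)\le\epsilon_1\quad\text{for all }\widetilde X\subseteq X,\ a\in W\setminus(X\cup T).\tag{5}$$

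They apply it to arbitrary subsets $X$ of the pool. We need it only for small sets of auxiliary tuples, so the next statement contains their theorem.

**Theorem 1.** *Let $\epsilon\triangleq\frac12\log(1+\epsilon_1/\sigma^2)$. If (5) holds for every $X\subseteq W\setminus T$ with $|X|<2N$, then*

$$F(X^N)\ge(1-1/e)\big(F(X^*)-N\epsilon\big).$$

Appendix B contains the proof. The idea is visible in (4): as $X$ grows, the first entropy cannot rise, and the second can fall by at most $\epsilon$.

Greedy analyses of this kind pass through $X^k\cup X^*$, a set that may exceed the budget. Here the independent noise makes any assumption about such sets unnecessary.

**Proposition 1.** *The conclusion of Theorem 1 still holds if (5) is assumed only for $X\subseteq W\setminus T$ with $|X|<N$.*

This strengthening is proved in Appendix C. The proof of Theorem 1 does not depend on it.

## 5 Comparison and Discussion

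**What Is Removed.** The table uses the numbering of the extended version of Zhang et al. (2016).

| Original proof | Present proof |
|---|---|
| Two five-step computations of the gain, using P1 and P2 (Appendix C) | One cancellation, giving (3) and (4) |
| Lower bound on the variance, with proof referred elsewhere (Lemma 3) | One sentence before (1) |
| Comparison of conditional mutual informations through three displayed chains (Lemma 5) | Not needed |
| $\epsilon$-submodularity by cases, tracking the changing set of unobserved targets (Lemma 1) | Inequality (6), with the fixed set $T$ |
| Telescoping and an inhomogeneous recurrence (Appendix G) | Telescoping and a geometric decay |

The final step remains the classical greedy argument. The saving is in reaching it.

**Role of the Hypotheses.** Zhang et al. impose the noise floor just before their theorem, and it cannot be omitted. Take $W=V=T=\{a\}$, $N=1$, $\epsilon_1=0$, and $\operatorname{Var}(Y_a)<1/(2\pi e)$. Then $F(X^1)=F(X^*)<0$ and the bound fails.

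The range of $X$ in (5) also matters. Suppose $W=V$ and (5) holds for all $X\subseteq V$. For an auxiliary $a$, the choice $X=V\setminus a$ and $\widetilde X=\emptyset$ shows that every gain of $a$ is at most $h(a)-h(a|V\setminus a)\le\epsilon$. Deleting all auxiliary tuples from $X^*$ then costs at most $N\epsilon$, so the guarantee reduces to a comparison with a selection of target tuples alone. The hypothesis of Theorem 1 always conditions on all of $T$, and so it permits highly informative auxiliary measurements.

## 6 Related Work

The theorem is due to Zhang et al. (2016), and we know of no later simplification of its proof. They derive their criterion from the posterior entropy of the target, so (3) is implicit in their Appendix A under P2. Their analysis of the algorithm works with (2) instead.

The closest earlier argument is that of Krause and Guestrin (2005, Proposition 2). They split the information gain into joint entropies as in (3), for discrete observations that are exactly independent given the targets. Our proof carries their splitting over to dependent Gaussian observations. Iyer et al. (2021) study expressions of the form (3) on overlapping sets for general monotone submodular $h$, including their monotonicity. The telescoping and contraction in Appendix B are those of Nemhauser, Wolsey, and Fisher (1978).

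Additive relaxations of submodularity appear in Krause and Cevher (2010), and Järvenpää et al. (2019) note that sets of at most twice the budget suffice in such analyses. Cheng et al. (2022) prove a related guarantee by first establishing approximate submodularity of mutual information. Their target cannot be selected, they assume approximate conditional independence for all pairs of disjoint sets, and their stated additive loss is $N\epsilon$ rather than $(1-1/e)N\epsilon$. Das and Kempe (2011) and Jagalur-Mohan and Marzouk (2021) obtain multiplicative guarantees from submodularity ratios, which is a different kind of hypothesis. We have not found Proposition 1 in earlier work.

## 7 Conclusion

This paper proves the greedy guarantee for active learning of a sparse MOGP from one entropy identity and one chain of inequalities. The proof uses only one of the two conditional independence properties of the model, and it needs the variance condition only for sets of auxiliary tuples. With an additional determinant estimate, sets smaller than the budget suffice.

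## A Derivation of Identity (3)

Expanding both mutual informations in (2) gives

$$F(X)=h(T)-h(T|X)+\big[H(Y_{X\cap T}|L)+H(Y_{T\setminus X}|Y_X,L)-H(Y_T|L)\big].$$

By P1, $Y_X$ can be replaced by $Y_{X\cap T}$ in the middle term of the bracket. The bracket then vanishes by the chain rule, which leaves (3). $\square$

## B Proof of Theorem 1

Fix $k<N$ and let $S\triangleq X^k$. List $X^*\setminus S$ as $a_1,\dots,a_m$ and let $B_j\triangleq S\cup\{a_1,\dots,a_{j-1}\}$, so that $m\le N$ and $|B_j|<2N$. For each $j$,

$$h(a_j|S\cup T)\le h(a_j|B_j\cup T)+\epsilon.\tag{6}$$

Indeed, both entropies are $0$ if $a_j\in T$. Otherwise, (5) with $X=B_j\setminus T$ and $\widetilde X=S\setminus T$ says that the two variances differ by at most $\epsilon_1$. Both are at least $\sigma^2$, so their ratio is at most $1+\epsilon_1/\sigma^2$. Now,

$$\begin{aligned}
F(X^*)-F(S)&\le F(X^*\cup S)-F(S)\\
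&=\sum_{j=1}^m\big[h(a_j|B_j)-h(a_j|B_j\cup T)\big]\\
&\le\sum_{j=1}^m\big[h(a_j|S)-h(a_j|S\cup T)+\epsilon\big]\\
&\le N\big[F(X^{k+1})-F(S)+\epsilon\big].
\end{aligned}\tag{7}$$

The first two lines use (4). The third uses (1) and (6). The last holds because the greedy gain is nonnegative and is at least the gain of each $a_j$ at $S$.

With $c\triangleq F(X^*)-N\epsilon$, inequality (7) reads

$$c-F(X^{k+1})\le(1-1/N)\big(c-F(X^k)\big).$$

If $c\ge0$, then $F(X^0)=0$ gives $c-F(X^N)\le(1-1/N)^Nc\le c/e$, as required. If $c<0$, the claim follows from $F(X^N)\ge0$. $\square$

## C Proof of Proposition 1

The chain (7) uses (6) only through its sum over $j$. With $A\triangleq X^*\setminus(S\cup T)$, that sum is

$$\sum_{a\in A}h(a|S\cup T)\le h(A|S\cup T)+|A|\epsilon.\tag{8}$$

We prove (8) for every $A\subseteq X^*\setminus(S\cup T)$. For $a\in A$, let

$$s_a\triangleq v(a|S\cup T),\qquad d_a\triangleq v(a|T)-s_a.$$

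Since $|S|<N$, condition (5) with $X=S\setminus T$ and $\widetilde X=\emptyset$ gives $0\le d_a\le\epsilon_1$.

If $s_a\le\sigma^2+\epsilon_1$, then

$$h(a|S\cup T)\le\tfrac12\log(2\pi e\sigma^2)+\epsilon\le h\big(a\,\big|\,S\cup T\cup(A\setminus a)\big)+\epsilon,$$

so (8) for $A\setminus a$ implies (8) for $A$. As (8) is trivial for the empty set, we may assume that $A\ne\emptyset$ and $s_a>\sigma^2+\epsilon_1$ for all $a\in A$.

Let $\Sigma$ and $\Sigma+D$ be the covariance matrices of $Y_A$ given $Y_{S\cup T}$ and given $Y_T$, respectively. Independence of the noise gives $\Sigma\succeq\sigma^2I$. Conditioning reduces a Gaussian covariance, so $D\succeq0$, and the diagonal entries of $D$ are the $d_a$. Then,

$$\begin{aligned}
\prod_{a\in A}(s_a+d_a-\epsilon_1)&\le\det(\Sigma+D)\\
&=\det\Sigma\cdot\det\big(I+D^{1/2}\Sigma^{-1}D^{1/2}\big)\\
&\le\det\Sigma\cdot\det(I+D/\sigma^2)\\
&\le\det\Sigma\cdot\prod_{a\in A}(1+d_a/\sigma^2).
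\end{aligned}$$

For the first line, order $A$ and write $\det(\Sigma+D)=\prod_a v(a|P_a\cup T)$, where $P_a$ is the set of predecessors of $a$. Since $|P_a|<N$, condition (5) with $X=P_a$ and $\widetilde X=\emptyset$ bounds each factor below by $s_a+d_a-\epsilon_1>0$. The second line uses $\det(I+QR)=\det(I+RQ)$. The third uses $\Sigma^{-1}\preceq I/\sigma^2$ and monotonicity of the determinant on positive definite matrices. The last is Hadamard's inequality: the determinant of a positive definite matrix is at most the product of its diagonal entries.

Finally, $d_a\le\epsilon_1$ and $s_a>\sigma^2+\epsilon_1$ give

$$\frac{s_a+d_a-\epsilon_1}{1+d_a/\sigma^2}
=\sigma^2+\frac{s_a-\sigma^2-\epsilon_1}{1+d_a/\sigma^2}
\ge\sigma^2+\frac{s_a-\sigma^2-\epsilon_1}{1+\epsilon_1/\sigma^2}
=\frac{s_a}{1+\epsilon_1/\sigma^2}.$$

Hence $\prod_{a\in A}s_a\le(1+\epsilon_1/\sigma^2)^{|A|}\det\Sigma$. Taking half the logarithm of each side gives (8). $\square$
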